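# Provable Local Injectivity: Prime Neighborhoods Reveal Their Position and Their Key

Claude

*Autonomous unpublished manuscript*

## Abstract

Prime quantization rounds a pixel to an adjacent prime below $N=10^k$, up or down according to a secret bit. Nearest-neighbor sets in the quantized space are then compared in Gromov–Wasserstein (GW) distance. Since GW ignores translations and reflections, one might expect a neighborhood to hide both its position and the direction of rounding. We prove unconditionally that it hides neither. For all but a proportion $O(1/A)$ of the primes $p\le N$, the $(\log N)^A$ primes nearest to $p$ have no other isometric copy among the primes up to $N$. A polynomial-time decoder recovers them from their mutual distances, and their cell masses then give the secret bit. The classical sieve needs more than $\exp(\sqrt{\log N})$ neighbors to prove such uniqueness. We also show that $(\log N)^{2+\varepsilon}$ neighbors typically leave boundedly many candidates, and that sparse reference sets have a sharp threshold at $\log N/\log\log N$ neighbors. The main tool is an essentially optimal large sieve inequality for primes in almost all intervals of polylogarithmic length.

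## 1 Introduction

Kaul et al. [1] detect adversarial images by comparing neighborhoods in an embedding space with neighborhoods in a prime-quantized space. They show that two random images rarely have the same quantization [1, Lemma 2]. Their spatial features, however, see a neighborhood only through GW, which identifies isometric sets.

This identification interacts with the secret key, because rounding up is the mirror image of rounding down. If the levels formed a uniform grid or a Poisson process, the local geometry would have the same law under both keys. For the primes, we ask: *"How many neighbors are needed before their mutual distances reveal where they are, and which way is up?"*

Equivalently, how many consecutive gaps determine a prime? Counting suggests about $\log N/\log\log N$. The difficulty is that we do not know that almost all intervals of polylogarithmic length contain even one prime.

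**Key insight.** Upper bounds suffice. A run of large primes avoids the class $0$ modulo each small prime, and a second copy of the run makes it avoid a second class. The classical large sieve cannot detect this, because it loses a factor of about $\log N$ on such short intervals. We remove that loss for almost all intervals. A run with a second copy must then be unusually sparse, and few primes lie in sparse runs.

**Contributions.** (i) We prove a large sieve inequality for primes in almost all very short intervals. (ii) We bound the GW collision probability of a neighborhood at every density of the reference set, and bound the number of copies when collisions cannot be excluded. (iii) We prove a GW gap and give an efficient decoder for the position and the key.

## 2 Related Work

**Patterns of primes.** Standard sieve bounds show that any pattern of a fixed number of gaps is rare; see, for example, [2, Theorem 8.4]. Dubbe [3] shows that the pattern of primes along a progression often determines the progression up to about $\log\log N$ possibilities. His progressions have length $\exp(O((\log\log N)^2\log\log\log N))$. Elsholtz [4] bounds sumsets inside the primes by passing residue information from one summand to the other, and our Theorem 3 borrows that strategy. We know of no earlier uniqueness theorem for runs of polylogarithmic length.

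**Large sieve inequalities for primes.** Ramaré [5, Corollary 10.6] obtains the constant $O(H\log Q/\log H)$ for the primes in any interval of length $H$ and moduli up to $Q\le\sqrt H$. We use his idea of leaving the small primes out of an enveloping sieve.

**Sieve weights in very short intervals.** Friedlander and Iwaniec [6, Chapter 6] and Matomäki [7] control sieve weights in almost all such intervals. Tao and Ziegler [8] and Shao [9] use their correlations at polylogarithmic scales to find narrow progressions. Our weights are smoothed Selberg weights, treated by Fourier inversion as in [10]. The random matrix step follows Rudelson [11].

*The new ingredient is an operator norm bound. It holds for all coefficient sequences at once, so it can exclude a competing copy that depends on the interval.*

## 3 Preliminaries

Let $N=10^k$ be large, and let $\mathbb P_k$ be the set of primes up to $N$. We work with one pixel coordinate, in units of $10^{-k}$. The letter $\ell$ always denotes a prime. In probability statements, $p$ is uniform in $\mathbb P_k$ unless stated otherwise. Constants may depend on parameters declared fixed.

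**Definition 1 (Prime quantization [1]).** A pixel $x\in[0,1]$ is sent to the largest prime $\le\lfloor Nx\rfloor$ if the secret bit is $b=0$, and to the smallest prime $\ge\lfloor Nx\rfloor$ if $b=1$. The convention at the two ends of $\mathbb P_k$ will not matter.

**Definition 2 (Neighborhoods).** The set $\mathcal N_K(p)$ consists of the $K$ elements of $\mathbb P_k$ nearest to $p$, with ties broken downward. For $\lambda\ge1$, form a reference set $\mathcal D$ by keeping each prime independently with probability $1/\lambda$. The set $\mathcal N_{K,\lambda}(p)$ consists of the $K$ elements of $\mathcal D$ nearest to $p$, or all of $\mathcal D$ if $|\mathcal D|<K$.

Finite sets carry the uniform measure unless stated otherwise. Recall that
$$\mathrm{GW}^2=\min\ \mathbb E\big(|X-X'|-|Y-Y'|\big)^2,$$
where $(X,Y)$ ranges over couplings and $(X',Y')$ is an independent copy. Two finite sets are at distance zero exactly when they are isometric [12].

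**Definition 3 (Multiplicity).** For $S\subseteq\mathbb P_k$ and $h\in\mathbb Z$, put
$$\operatorname{mult}(S)=\#\{S'\subseteq\mathbb P_k:\mathrm{GW}(S,S')=0\},\qquad S_h=\{s\in S:|s-h|\text{ is prime}\}.$$

Isometries of the line have the form $s\mapsto\pm(s-h)$. Every copy of $S$ is therefore $\{|s-h|:s\in S\}$ for some integer $|h|\le2N$ with $S_h=S$. The value $h=0$ gives $S$ itself.

**Example 1.** For $k=3$, we have $\mathcal N_8(127)=\{107,109,113,127,131,137,139,149\}$. Taking $h=210$ gives the mirror copy $\{61,71,73,79,83,97,101,103\}$, so this neighborhood collides.

**Problem statement.** Determine the $K$ for which a typical neighborhood has multiplicity one, and recover it from its distances.

## 4 Residue Decoder

Suppose we are given the distance matrix of $S=\mathcal N_K(p)$. The distances from an endpoint form a set $U=\sigma S+a$, where the sign $\sigma$ and the integer $a$ are unknown. Modulo any prime $\ell<\min S$, the set $U$ misses the class of $a$. If it misses no other class, we learn $a\bmod\ell$.

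**Algorithm.** Put $Q=K^{1/3}$.

1. Abstain if $U$ is isometric to a run of $K$ consecutive primes that begins at a prime $\le Q$.
2. Let $M$ be the product of the primes $\ell\le Q$ modulo which $U$ misses exactly one class. Abstain if $M\le2N$.
3. Compute $a\bmod M$ from the missed classes by the Chinese remainder theorem.
4. For each $u\in U$, reduce $u-a$ into $(-M/2,M/2]$ and output its absolute value.

## 5 Sieve Foundations and Theoretical Guarantees

Proofs for §5.1 are in Appendix B, and the remaining proofs are in Appendix C.

### 5.1 A Large Sieve in Almost All Short Intervals

Write $e(x)=e^{2\pi ix}$. For a finite $S\subset\mathbb Z$, let $\Lambda_Q(S)$ be the least constant such that, for all complex $(u_s)$,
$$\sum_{q\le Q}\ \sum_{\substack{a\bmod q\\(a,q)=1}}\Big|\sum_{s\in S}u_s\,e(as/q)\Big|^2\le\Lambda_Q(S)\sum_{s\in S}|u_s|^2 .$$

**Theorem 1 (Local large sieve).** *Fix $\varepsilon>0$ and $B\ge1$. Let $K\ge\log N$ be an integer, $1\le Q\le K$, and $H=\lceil K\log N\rceil$. For all but $O(NK^{-B})$ integers $x\in[0,N)$, the set $S$ of primes in $(x,x+H]$ satisfies*
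$$\Lambda_Q(S)\ll K\log K+K^\varepsilon Q^2 .$$

**Lemma 1 (Neighborhood form).** *Fix $\varepsilon>0$. Let $\log N\le K\le\pi(N)$ and $Q,t\in[1,K]$. With probability $1-O(1/t)$,*
$$\Lambda_Q(\mathcal N_K(p))\ll t\,(K\log K+K^\varepsilon Q^2).$$

**Proposition 1 (Uniform overlap bound).** *Let $\log N\le K\le\pi(N)$ and $1\le t\le K$. With probability $1-O(1/t)$, the set $S=\mathcal N_K(p)$ satisfies*
$$|S_h|\ll\frac{|h|}{\varphi(|h|)}\cdot\frac{tK}{\log K}\qquad\text{simultaneously for all integers }h\ne0 .$$

**Remarks.** Any set of $\gg K$ primes larger than $Q$ has $\Lambda_Q\gg K\log Q+Q^2$, by (A2) below and by testing on a single point. Theorem 1 is therefore sharp up to a constant when $K^\varepsilon\le Q\le K^{1/2-\varepsilon}$. For polylogarithmic $K$, it replaces the bound $K\log N$ from [5] by $K\log\log N$.

The classical sieve gives $|S_h|\ll H\log\log N/\log^2H$ for $0<|h|\le2N$ on an interval of length $H\asymp K\log N$. This is below $K$ only when $\log K\gg\sqrt{\log N\log\log N}$.

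### 5.2 Neighborhood-Level Injectivity

**Theorem 2 (GW collision probability).** *Let $K\ge2$, $\lambda\ge1$ and $5\lambda K\le\pi(N)$. With absolute implied constants,*
$$\Pr\big[\operatorname{mult}\mathcal N_{K,\lambda}(p)>1\big]\ll N^{1/K}\,\frac{\log\log N}{\log(\lambda K)},$$
$$\Pr\big[\operatorname{mult}\mathcal N_{K,\lambda}(p)=1\big]\ll\frac{\log N}{N^{1/K}}+2^{-K}.$$

Substitution gives three regimes. Here $A\ge1$, and $\varepsilon>0$ is fixed.

| Reference set | Neighbors $K$ | Collision probability |
|---|---|---|
| All primes, $\lambda=1$ | $(\log N)^A$ | $O(1/A)$ |
| $\lambda=(\log N)^A$ | $\log N$ | $O(1/A)$ |
| $\log\lambda\ge(\log N)^{1-o(1)}$ | $(1+\varepsilon)\log N/\log\log N$ | $o(1)$ |

At every density, $(1-\varepsilon)\log N/\log\log N$ neighbors collide with probability $1-o(1)$. The last row is thus a sharp threshold. That row could also be proved with the classical sieve, while the first two rely on Theorem 1.

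For the full set of primes, we can also count copies at small exponents.

**Theorem 3 (Number of copies).** *Fix $A>0$, and let $K=\lceil(\log N)^A\rceil$ and $S=\mathcal N_K(p)$.*

1. *If $A<1$, then $\operatorname{mult}(S)=N^{1-o(1)}$ with probability $1-o(1)$.*
2. *If $1<A\le2$, then $\operatorname{mult}(S)\le N^{2-A+o(1)}$ with probability $1-o(1)$.*
3. *If $A>2$, there is $\eta>0$ such that $\Pr[\operatorname{mult}(S)\ge m]\ll1/m$ for all integers $1\le m\le K^\eta$.*

**Remarks.** Proposition 1 and Theorem 3 use only that $\mathcal N_K(p)$ is a run of $K$ consecutive primes containing $p$. They apply equally to the run that starts at $p$. Hence, if $A\to\infty$ arbitrarily slowly, *almost every prime up to $N$ is determined by the $(\log N)^A$ gaps that follow it.*

### 5.3 GW Gap

**Theorem 4 (Separation from all competitors).** *There are absolute $c,C>0$ with the following property. Let $\log N\le K\le\pi(N)$ and $1\le t\le K$. With probability $1-O(1/t)$, every probability measure $\kappa$ on $\mathbb P_k$ with $\kappa(\mathcal N_K(p))\le1/4$ satisfies*
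$$\mathrm{GW}(\mathcal N_K(p),\kappa)\ge\frac{c\log K}{t}-C\log\log N .$$

### 5.4 Position and Key Recovery

**Theorem 5 (Decoder guarantee).** *Let $\log N\le K\le\sqrt N$. The residue decoder runs in time polynomial in $K$. It either abstains or labels every point of $\mathcal N_K(p)$ with its true prime. It abstains with probability $O(\log\log N/\log K)$.*

The key enters through the masses. Call a neighborhood *cell-weighted* if each prime has mass proportional to the length of the set of pixels rounded to it.

**Corollary 1 (Key recovery).** *There are absolute $A,c>0$ with the following property. Let $K=\lceil(\log N)^A\rceil$, and let $p$ be the quantization of a uniform pixel under an unknown bit $b$. Given only the distances and masses of the cell-weighted $\mathcal N_K(p)$, an algorithm running in time polynomial in $k$ outputs $b$ with probability at least $c$, and otherwise abstains.*

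**Remarks.** By a union bound, the coordinatewise neighborhoods of $O(\log d)$ independent uniform images reveal all $d$ key bits with probability at least $1-1/d$.

## 6 Conclusion

GW discards position and orientation, but for most runs of polylogarithmically many primes both can be recovered from the residue classes that the run avoids. The proof needs no information about primes in short intervals beyond a sharp upper bound.

## 7 Limitations and Scope

For the full set of primes, we do not find the exact threshold, which we expect to be $\log N/\log\log N$ as well. Nor do we show that the collision probability tends to zero for a fixed $A$. The loss $O(1/A)$ comes from neighborhoods much wider than average, which we control only by Markov's inequality.

The results concern one coordinate at a time and are asymptotic in $k$. They are not an attack on the implementation in [1], which uses small $k$ and eight neighboring images.

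## Appendix A. Notation and Cited Results

Let $v_n=(e(an/q))_{a/q}\in\mathbb C^D$, indexed by the $D\le Q^2$ reduced fractions modulo $1$ with $q\le Q$. Then
$$\Lambda_Q(S)=\Big\|\sum_{s\in S}v_sv_s^*\Big\| .$$
In particular, $\Lambda_Q$ is monotone, subadditive and invariant under integer translations.

We use the prime number theorem, Mertens' estimates, the bound $h/\varphi(h)\ll\log\log 3h$, and the following results.

**(A1) Large sieve [13].** If $S$ lies among $H$ consecutive integers, then $\Lambda_Q(S)\le H+Q^2$.

**(A2) Montgomery's sieve [14].** Suppose a nonempty $S$ misses $\omega(\ell)$ classes modulo each prime $\ell$. For squarefree $q$,
$$\sum_{(a,q)=1}\Big|\sum_{s\in S}e(as/q)\Big|^2\ge|S|^2\prod_{\ell\mid q}\frac{\omega(\ell)}{\ell-\omega(\ell)} .$$
Summing over $q$ gives
$$|S|\,G\le\Lambda_Q(S),\qquad G=\sum_{q\le Q}\mu^2(q)\prod_{\ell\mid q}\frac{\omega(\ell)}{\ell-\omega(\ell)} .$$

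**(A3) Noncommutative Khintchine inequality** (Lust-Piquard; see [15]). For Hermitian matrices $Z_n$, independent uniform signs $\epsilon_n$ and an integer $r\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum\epsilon_nZ_n\Big)^{2r}\le(2r)^r\operatorname{tr}\Big(\sum Z_n^2\Big)^r .$$

## Appendix B. Proofs for the Local Large Sieve

**Proof roadmap.** We majorize the primes by a weight that sieves only by primes much larger than $H$. Its values on a random interval have nearly the moments of independent variables, so a random matrix estimate applies. We then pass from intervals to neighborhoods and sieve by the small primes.

### Proof of Theorem 1

Fix an integer $r\ge(B+6)/\varepsilon$. Put $R=N^{1/(8r)}$ and $z=K^{C_0}$, where $C_0\ge B+2$ is large in terms of $r$. If $z>R$, then $\log N\ll\log K$, and (A1) proves the theorem for every $x$. So assume $z\le R$. Note that $H,D\le K^2<z$.

Let $P=\prod_{z<\ell\le R}\ell$. Fix a smooth $F:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $F(0)=1$, and set
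$$\nu(n)=\Big(\sum_{d\mid(n,P)}\mu(d)F\Big(\frac{\log d}{\log R}\Big)\Big)^2 .$$
Then $\nu\ge0$, and $\nu=1$ at all primes above $R$. Let $\xi=\nu(n)$ for $n$ uniform modulo $P$.

**Step 1: Moments.** We claim that for each fixed integer $j\ge1$,
$$\mathbb E\xi^j\ll\frac{\log z}{\log R}.\tag{1}$$

Write $F(u)=\int f(\theta)e^{i\theta u}\,d\theta$ with $f$ rapidly decreasing. Then
$$\sqrt{\nu(n)}\le\int|f(\theta)|\prod_{\ell\mid(n,P)}\big|1-\ell^{i\theta/\log R}\big|\,d\theta .$$
The events $\ell\mid n$ are independent, so Hölder's inequality gives
$$\mathbb E\xi^j\ll\int|f(\theta)|\prod_{\ell\mid P}\Big(1-\frac1\ell+\frac{4^j}{\ell}\min\Big\{1,\frac{|\theta|\log\ell}{\log R}\Big\}\Big)\,d\theta .$$
Splitting at $\ell=R^{1/(2+|\theta|)}$ and applying Mertens' estimates,
$$\sum_{\ell\le R}\frac1\ell\min\Big\{1,\frac{|\theta|\log\ell}{\log R}\Big\}\ll\log(2+|\theta|).$$
The product is therefore $\ll(2+|\theta|)^{O_j(1)}\log z/\log R$, which proves (1).

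**Step 2: Near-independence.** Let $n_1,\dots,n_s\in[1,H]$ be distinct integers, and let $j_i\ge1$ satisfy $\sum j_i\le2r$. We claim that
$$\frac1N\sum_{0\le x<N}\prod_i\nu(x+n_i)^{j_i}=\prod_i\mathbb E\xi^{j_i}+O(K^{-8r}).\tag{2}$$

Expand $\nu(n)^j=\sum_{d\mid(n,P)}c_j(d)$. With $\tau$ the divisor function,
$$|c_j(d)|\le\tau(d)^{2j},\qquad\sum_d|c_j(d)|\le R^{2j},\qquad\mathbb E\xi^j=\sum_d\frac{c_j(d)}d .$$

Consider the conditions $d_i\mid x+n_i$. If the $d_i$ are pairwise coprime, these hold for a proportion $1/\prod d_i+O(1/N)$ of the $x$. The errors sum to $O(R^{4r}/N)=O(1/z)$.

Otherwise the conditions have no solution, since a common prime factor would exceed $H$. The contribution of these tuples to $\prod_i\mathbb E\xi^{j_i}$ is
$$\ll\sum_{\ell>z}\frac1{\ell^2}\prod_{\ell'\le R}\Big(1+\frac{16^r}{\ell'}\Big)^{2r}\ll\frac{(\log N)^{O_r(1)}}z .$$
Since $\log N\le K$, a large $C_0$ gives (2).

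**Step 3: Reduction to independent weights.** Put
$$W=(H+Q^2)\,\mathbb E\xi,\qquad X_x=\sum_{n=1}^H\big(\nu(x+n)-\mathbb E\xi\big)v_nv_n^* .$$
By (1), $W\ll K\log K+Q^2$. For $x\ge R$, positivity of $\nu$ and (A1) give
$$\Lambda_Q(S)\le\Big\|\sum_{n=1}^H\nu(x+n)v_nv_n^*\Big\|\le W+\|X_x\| .\tag{3}$$

Let $\xi_1,\dots,\xi_H$ be independent copies of $\xi$. Put $X=\sum(\xi_n-\mathbb E\xi)v_nv_n^*$ and $Y=\mathbb E\operatorname{tr}X^{2r}$. The trace expands into $H^{2r}$ terms, each a product of $2r$ centered weights times a number of modulus at most $D^{2r}$. Since $(HD)^{2r}\le K^{8r}$ and $\mathbb E\xi\ll1$, equation (2) gives
$$\frac1N\sum_{0\le x<N}\operatorname{tr}X_x^{2r}=Y+O(1).\tag{4}$$

**Step 4: The independent model.** Let $\xi_*=\max_n\xi_n$. By (1), $\mathbb E\xi_*^{2r}\ll H\le K^2$. Also $(v_nv_n^*)^2=Dv_nv_n^*$. Symmetrization, (A3) and Cauchy–Schwarz give
$$Y\ll\mathbb E\operatorname{tr}\Big(D\sum_n\xi_n^2v_nv_n^*\Big)^r\le D^{r+1}\,\mathbb E\big[\xi_*^r(W+\|X\|)^r\big]\ll K^3Q^{2r}\big(W^r+Y^{1/2}\big).$$
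Hence $Y\ll K^3Q^{2r}W^r+K^6Q^{4r}$.

With $V=W+K^\varepsilon Q^2$, this implies
$$Y+1\ll K^{6-\varepsilon r}V^{2r}\le K^{-B}V^{2r}.$$
By (4) and Markov's inequality, $\|X_x\|\le V$ for all but $O(NK^{-B})$ values of $x$. The values $x<R$ also number $O(NK^{-B})$, because $K^B\le R$. Now (3) proves the theorem. ∎

### Proof of Lemma 1

Each gap between consecutive primes lies inside $\mathcal N_K(p)$ for at most $2K$ primes $p$. Thus $\sum_p\operatorname{diam}\mathcal N_K(p)\le2KN$. For all $K\le\pi(N)$ and $t\ge1$, it follows that
$$\Pr\big[\operatorname{diam}\mathcal N_K(p)\ge tK\log N\big]\ll1/t .\tag{5}$$
Discard this event. If $K>N^{1/5}$, then (A1) suffices.

Otherwise, cover $\mathcal N_K(p)$ by the intervals $(p+jH,p+(j+1)H]$ with $|j|\le\lceil t\rceil$, and apply Theorem 1 with $B=3$. The number of $p$ for which some $p+jH$ is exceptional or lies outside $[0,N)$ is
$$\ll tNK^{-3}+tH\ll\pi(N)/t .$$
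For the remaining $p$, subadditivity of $\Lambda_Q$ gives the claim. ∎

**Lemma 2 (Two missed classes).** *Let $h\ge1$ and $Q\ge2$. Suppose $S$ misses a class modulo every prime $\ell\le Q$, and misses at least two when $\ell\nmid h$. Then*
$$|S|\le\frac{4h}{\varphi(h)}\cdot\frac{\Lambda_Q(S)}{\log^2Q}.$$

*Proof.* Assume $S$ is nonempty. In (A2), expand $\omega/(\ell-\omega)=\sum_{j\ge1}(\omega/\ell)^j$ and use $2^j\ge j+1$. This gives
$$G\ge\sum_{n\le Q}\frac{\#\{d\mid n:(d,h)=1\}}n\ge\sum_{a\le\sqrt Q}\frac1a\sum_{\substack{d\le\sqrt Q\\(d,h)=1}}\frac1d\ge\frac{\varphi(h)}{4h}\log^2Q .\qquad∎$$

### Proof of Proposition 1

Take $Q=K^{1/3}$ and $\varepsilon=1/3$ in Lemma 1. With probability $1-O(1/t)$,
$$\Lambda_Q(S)\ll tK\log K.\tag{6}$$
This event does not depend on $h$. Remove from $S_h$ the $O(Q)$ elements with $s\le Q$ or $|s-h|\le Q$. The rest misses both $0$ and $h$ modulo every $\ell\le Q$. Lemma 2 now gives the stated bound, which absorbs the removed elements. ∎

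## Appendix C. Proofs for Injectivity, Separation and Recovery

### Proof of Theorem 2

Let $L=\lceil4\lambda K\rceil\le5\lambda K$ and $S=\mathcal N_L(p)$. By Chernoff's bound, $|S\cap\mathcal D|\ge K$ except with probability $2^{-K}$. On that event, $\mathcal N_{K,\lambda}(p)$ is a $K$-element subset of $S$.

**First bound.** Put $\rho=N^{1/K}\log\log N/\log(\lambda K)$ and $t=c/\rho$, with $c$ a small absolute constant. We may assume $t\ge1$. Then $L\ge\log N$ and $K\ge\log N/\log\log N$. Since $\rho\ge1/\log N$, we also have $t\le L$ and $2^{-K}\le\rho$.

Apply Proposition 1 with $L$ in place of $K$. Outside a set of $p$ of probability $O(\rho)$, every $0<|h|\le2N$ satisfies
$$|S_h|\ll\frac{tL\log\log N}{\log L}\le5c\,\lambda KN^{-1/K}.$$
For such $p$ and small $c$,
$$\Pr\big[|S_h\cap\mathcal D|\ge K\big]\le\Big(\frac{e|S_h|}{\lambda K}\Big)^K\le\frac{2^{-K}}N .$$
A colliding subset of $S$ lies in one of these $4N$ sets $S_h$. A union bound finishes the proof.

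**Second bound.** Put $t=cN^{1/K}/\log N$, and again assume $t\ge1$. By (5), $S$ has diameter at most $H=\lceil tL\log N\rceil$ except with probability $O(1/t)$.

No two distinct sets of multiplicity one are translates of each other. So at most $\binom H{K-1}$ such sets have size $K$ and diameter at most $H$. Each lies in $\mathcal N_L(p)$ for at most $2L$ primes $p$, and lies in $\mathcal D$ with probability $\lambda^{-K}$. Their total probability is at most
$$\binom H{K-1}\frac{2L}{\pi(N)}\,\lambda^{-K}\le\frac{(Ct\log N)^K}N\le2^{-K},$$
where $C$ is absolute and $c\le1/(2C)$. ∎

### Proof of Theorem 3

**Part 1.** By (5), almost every neighborhood has diameter at most $K\log^2N$. Such sets fall into at most $(K\log^2N)^K=N^{o(1)}$ isometry classes. Each set equals $\mathcal N_K(p)$ for at most $K$ primes $p$. For any fixed $\varepsilon>0$, classes of multiplicity at most $N^{1-\varepsilon}$ therefore account for $o(\pi(N))$ primes.

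**Part 2.** Fix a small $\varepsilon>0$, and apply Lemma 1 with $Q=4\log N$ and $t=K^\varepsilon$. With probability $1-o(1)$, we have $\Lambda_Q(S)\ll K^{2\varepsilon}Q^2$.

Let $\omega(\ell)$ count the classes missed by $S$. By (A2),
$$\sum_{\ell\le Q}\frac{\omega(\ell)}\ell\le\frac{\Lambda_Q(S)}K .$$
There are $(2+o(1))\log N/\log\log N$ primes in $(Q/2,Q]$. The average of $\omega$ over them is therefore at most $w=(\log N)^{2-A+5\varepsilon}$.

Among these primes, choose the $j=\lceil\log(5N)/\log(Q/2)\rceil$ with the smallest $\omega(\ell)$. Their product is at least $5N$. By the AM–GM inequality, they satisfy $\prod\omega(\ell)\le w^j\le N^{2-A+6\varepsilon}$.

Now count the $|h|\le2N$ with $S_h=S$. Only $O(KQ)$ of them lie within distance $Q$ of $S$. Every other one lies in a missed class modulo each chosen prime, and is determined by those classes. Hence $\operatorname{mult}(S)\le N^{2-A+6\varepsilon}+O(KQ)$.

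**Part 3.** Put $\eta=(1/2-1/A)/10$ and $Q=K^{1/2-\eta}$, so that $\log N\le K^{1/2-10\eta}$. By Lemma 1 with $\varepsilon=\eta$, we have $\Lambda_Q(S)\ll tK\log K$ with probability $1-O(1/t)$.

Suppose $m\le K^\eta$ distinct integers $h_i\in[-2N,2N]$ satisfy $S_{h_i}=S$. Delete the elements of $S$ within distance $Q$ of some $h_i$. At least $K/2$ elements remain, and they miss every $h_i$ modulo every $\ell\le Q$. For this set, $\omega(\ell)\ge1$ for all $\ell\le Q$, and $\omega(\ell)\ge m$ unless $\ell$ divides $\Delta=\prod_{i<i'}(h_i-h_{i'})$.

The integer $\Delta$ has $O(m^2\log N)=O(K^{1/2-8\eta})$ prime factors. So the primes in $(K^{1/2-4\eta},K^{1/2-2\eta}]$ that do not divide $\Delta$ have reciprocal sum $\gg1$. Keep in (A2) only the moduli $\ell q$ with $\ell$ such a prime and $q\le K^\eta$. Then
$$G\gg m\sum_{q\le K^\eta}\frac{\mu^2(q)}{\varphi(q)}\gg m\log K .$$
Hence $m\le Ct$ for some $C=C(A)\ge1$. Taking $t=m/(2C)$ proves the claim for $m\ge2C$, and it is trivial for smaller $m$. ∎

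### Proof of Theorem 4

We first show that any set $I$ of $J$ consecutive integers, with $2\le J\le\log N$, satisfies
$$\sum_{h\in I,\ 0<|h|\le2N}\frac{|h|}{\varphi(|h|)}\ll J+\log\log N.\tag{7}$$
Factor each term as $\alpha(h)\beta(h)$, where $\alpha$ collects the primes $\ell\le J$. Then $\alpha(h)\ll\log J$, and
$$\sum_h\alpha(h)\le\sum_{d\,\mid\,\prod_{\ell\le J}\ell}\frac{J/d+1}{\varphi(d)}\ll J .$$
Each prime above $J$ divides at most one of these $h$, and $O(\log^2N)$ such primes occur. By Mertens' theorem,
$$\sum_h(\beta(h)-1)\le\prod_h\beta(h)\ll\frac{\log\log N}{\log J}.$$
These estimates give (7).

Now let $S=\mathcal N_K(p)$ satisfy Proposition 1, and put $\gamma=\mathrm{GW}(S,\kappa)$. We may assume $\gamma\le(\log N)/5$. For an optimal coupling $(X,Y)$, some pair $(x',y')$ satisfies
$$\mathbb E\big(|X-x'|-|Y-y'|\big)^2\le\gamma^2 .$$
So with probability at least $3/4$, either $X-Y$ is within $2\gamma$ of $x'-y'$, or $X+Y$ is within $2\gamma$ of $x'+y'$.

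With probability at least $1/2$, this happens and also $Y\notin S$. In that case $X\in S_h$ for some $0<|h|\le2N$ in one of two fixed intervals of length $4\gamma$. Since $X$ is uniform on $S$, Proposition 1 and (7) give
$$\frac K2\le\sum_h|S_h|\ll\frac{tK}{\log K}\,(\gamma+\log\log N).\qquad∎$$

### Proof of Theorem 5

Step 1 of the decoder needs only the first $K+\lfloor Q\rfloor$ primes, and $M$ has $O(Q)$ digits. The running time is therefore polynomial in $K$.

If the decoder passes Step 1, then $\min S>Q$. So $U=\sigma S+a$ misses $a$ modulo every $\ell\le Q$, and Step 3 finds $a\bmod M$ correctly. Since $M>2N$, Step 4 reduces $u-a$ to $\sigma s$ and outputs $s$.

To bound abstention, take $t=c\log K/\log\log N$ with $c$ small. We may assume $t\ge1$. With probability $1-O(1/t)$, both (6) and $\min S>Q$ hold, since the latter fails for at most $K+Q$ primes $p$.

On this event, the proof of Proposition 1 gives $|S_h|<K$ for all $0<|h|\le2N$. Thus $\operatorname{mult}(S)=1$, and the decoder passes Step 1. Lemma 2 with $h=M$ gives
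$$\frac M{\varphi(M)}\gg\frac{\log K}t=\frac{\log\log N}c .$$
For small $c$, this forces $M>2N$, so the decoder passes Step 2. ∎

### Proof of Corollary 1

Run the decoder. If it succeeds, it labels the points as $s_1<\dots<s_K$. Put $g_i=s_{i+1}-s_i$. The masses of $s_2,\dots,s_{K-1}$ are proportional to $(g_2,\dots,g_{K-1})$ if $b=0$, and to $(g_1,\dots,g_{K-2})$ if $b=1$. They determine $b$ unless the $g_i$ form a geometric progression.

A nonconstant geometric progression of $K-1$ positive integers has a term at least $2^{K-2}$, which exceeds $N$ for $A\ge2$. If the $g_i$ are constant, then $S$ misses either $0$ or $\ell-1$ classes modulo each $\ell\le Q$. This is impossible for an odd $\ell\mid M$. So $b$ is determined whenever the decoder succeeds.

For large absolute $A$, Theorem 5 gives success for at least $3/4$ of the primes in $\mathbb P_k$. It remains to weight these primes by their cells. Lemma 2 with $Q=\sqrt N$, together with (A1), gives the classical bound
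$$\#\{p\le N:p+h\text{ prime}\}\ll\frac h{\varphi(h)}\cdot\frac N{\log^2N}\qquad(h\ge1).$$
Sum this over $h\le c'\log N$ for a small absolute $c'$. For either bit, at least half of the primes then have a cell of length at least $c'\log N/N$. A uniform pixel therefore leads to success with probability at least
$$\frac{\pi(N)}4\cdot\frac{c'\log N}N\gg1.\qquad∎$$
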